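\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\X}{\mathbb{X}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Universal Codes Induce Universal Predictors: \\
  A Short Proof by Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that a probability measure compresses every stationary
  ergodic source down to its entropy rate. Do we then guess optimally
  by always naming the symbol that this measure finds most likely?
  D\k{e}bowski and Steifer proved that we do, on all Martin-L\"of
  random points, if the guesses are computable and the conditional
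  probabilities of the measure obey a uniform lower bound. We give a
  shorter proof, which also removes the bound. It rests on one
  observation: a measure that compresses optimally is calibrated,
  since any bias could be turned into a better code. One choice of a
  calibration test shows that the conditional probabilities are
  consistent on average, and another one gives the error rate. As an
  example, we treat the Prediction by Partial Matching (PPM) measure.
  \\
  \textbf{Keywords}: algorithmic randomness; stationary ergodic
  processes; universal coding; universal prediction; calibration
  \\
  \textbf{MSC 2020}: 94A29, 62M20, 03D32
\end{abstract}

\section{Introduction}
\label{secIntro}

A forecaster watches symbols $X_1,X_2,\ldots$ produced by a stationary
ergodic source $P$ over a finite alphabet. Not knowing $P$, the
forecaster works with a fixed measure $R$, which can serve three
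purposes. It defines a code of length about $-\log R(X_1^n)$, it
provides estimates $R(a|X_1^n)$ of the true conditional probabilities,
and it suggests a guess, namely the symbol $a$ with the largest
estimate. Each purpose has its own notion of universality. The code
should attain the entropy rate, the estimates should be consistent in
the Ces\`aro mean, and the guesses should be wrong no more often than
those based on $P$ itself, which are optimal \cite{Algoet94}. The
question is whether the first property implies the other two.

Ryabko \cite{Ryabko09} obtained consistency of the estimates in
expectation. D\k{e}bowski and Steifer \cite{DS} proved both
implications on every Martin-L\"of random point, for measures that
satisfy
\begin{align}
  \label{Condition}
  -\log R(x_{n+1}|x_1^n)\le\epsilon_n\sqrt{n/\ln n},
  \qquad \epsilon_n\to 0,
\end{align}
and asked whether this condition is needed. They deduced that the PPM
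measure induces a universal predictor, a result recently applied by
Leshem \cite{Leshem26}. Their proof passes from the code length to the
conditional Kullback-Leibler divergence by the Azuma inequality, and
from the divergence to the total variation by the Pinsker inequality.
The Azuma inequality is then used again to count wrong guesses.
Condition (\ref{Condition}) arises in the first step, where a
concentration inequality is applied to the unbounded logarithmic loss.

In this paper we prove their theorem without condition
(\ref{Condition}) and without any of these steps. We perturb the
conditional probabilities of $R$ by factors $1+tz$, where $z$ is
bounded and has mean zero under $R$. The perturbed code cannot beat
the entropy rate, so $z$ must average to zero along the data. In other
words, $R$ is calibrated, and by the same argument so is $P$. Testing
both measures against the difference of their forecasts yields
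consistency. Testing $R$ against its own guesses yields the error
rate. Beyond elementary facts, we quote only the effective Birkhoff
ergodic theorem, which \cite{DS} quote as well, and the classical
martingale convergence theorem. Everything else is proved below.

The ingredients have a history. That two calibrated forecasters must
agree asymptotically is due to Dawid \cite{Dawid85}. The product of
factors $1+tz$ is the betting strategy behind the game-theoretic law
of large numbers of Shafer and Vovk \cite{ShaferVovk01}. The principle
that a miscalibrated forecast can be improved in logarithmic loss is
known in machine learning \cite{Braverman20,Blasiok23}. Closest to our
consistency statement is the work on merging of opinions. Lehrer and
Smorodinsky \cite{LehrerSmorodinsky96} showed that a subexponential
likelihood ratio forces forecasts to merge almost surely along a set
of times of density one, and Vovk \cite{Vovk87,Vovk09} bounded sums of
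squared Hellinger distances by the log-likelihood ratio on individual
sequences. Combined with the Shannon-McMillan-Breiman (SMB) theorem,
these results offer another way to consistency, after which a separate
law of large numbers is still required for the guesses. Our
contribution is to notice that a single calibration statement does
both jobs, and that the ergodic input can be confined to bounded
functions.

The paper has two further sections. Section \ref{secPreliminaries}
fixes the setting (Subsections \ref{secNotation} and
\ref{secRandomness}) and supplies three known tools (Subsection
\ref{secKnown}). Section \ref{secMain} defines universality
(Subsection \ref{secCoding}), establishes calibration (Subsection
\ref{secCalibration}), derives the main theorem (Subsection
\ref{secInduced}), and applies it to the PPM measure (Subsection
\ref{secPPM}).

\section{Preliminaries}
\label{secPreliminaries}

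We work in the setting of \cite{DS}. Nothing in this section is new.

\subsection{Notation}
\label{secNotation}

Let $\X=\{a_1,\ldots,a_D\}$ with $D\ge 2$, let $\X^*$ be the set of
finite strings, and let $\lambda$ be the empty string. On
$\X^{\mathbb{Z}}$ we have the coordinates $X_i(x):=x_i$, the blocks
$X_j^k:=(X_j,\ldots,X_k)$, and the shift $(Tx)_i:=x_{i+1}$. For a
probability measure $P$, a string $w\in\X^n$, and a symbol $a$, we
write $P(w):=P(X_1^n=w)$ and, if $P(w)>0$, also $P(a|w):=P(wa)/P(w)$.
A measure that is specified only by its values on strings is completed
by independent uniform symbols at the positions $i\le 0$. Expectation
$\mean$ always refers to the source $P$. We use natural logarithms,
which affects none of the definitions.

If $P$ is stationary then $P(a|X_{j-k}^{j-1})$ is the conditional
probability of $X_j=a$ given the preceding $k$ symbols. By the
martingale convergence theorem,
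\begin{align}
  \label{Levy}
  \lim_{k\to\infty}P(a|X_{j-k}^{j-1})
  \text{ exists $P$-almost surely for all $a\in\X$, $j\in\mathbb{Z}$.}
\end{align}
The entropy rate and the unpredictability rate of $P$ are
\begin{align}
  h_P&:=\lim_{k\to\infty}\mean\left[-\ln P(X_{k+1}|X_1^k)\right],
  \\
  u_P&:=\lim_{k\to\infty}\mean\left[1-\max_{a\in\X}P(a|X_1^k)\right].
\end{align}

\subsection{Algorithmic randomness}
\label{secRandomness}

Let $s$ be an oracle. A real function on a set of strings is
$s$-computable if a machine with oracle $s$ approximates it to any
requested precision at each point of its domain. (This covers the
functions that are $s$-computable in the left-cut sense of \cite{DS}.)
A measure is $s$-computable if its values on cylinders are. An event
is $s$-c.e.\ if it is the union of an $s$-computably enumerable family
of cylinders. A random variable $G$ is $s$-left-c.e.\ if the events
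$(G>q)$ are $s$-c.e.\ uniformly in rational $q$.

\begin{Definition}[Martin-L\"of randomness]
  Let $P$ be $s$-computable. A point $x$ is $1$-$(s,P)$-random if
  $x\notin\bigcap_m U_m$ for all uniformly $s$-c.e.\ events $U_m$ with
  $P(U_m)\le 2^{-m}$. It is $1$-$P$-random if it is $1$-$(s,P)$-random
  for some representation $s$ of $P$ in the sense of
  \cite{ReimannSlaman15}.
\end{Definition}

All we need to know about representations is that $P$ is
$s$-computable whenever $s$ represents $P$. There are countably many
tests $(U_m)$ for a given $s$, so the $1$-$(s,P)$-random points have
full measure. Throughout the paper, we put
\begin{align}
  W:=\{w\in\X^*:P(w)>0\}.
\end{align}
This set is $s$-computably enumerable and closed under prefixes, and
the functions $w\mapsto P(a|w)$ are $s$-computable on it. If $x$ is
$1$-$(s,P)$-random then $x_1^n\in W$ for all $n$, because a null
cylinder is a constant test.

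\subsection{Known effectivizations}
\label{secKnown}

The following theorem is the only result on random points that we take
from the literature. As in \cite{DS}, we state it relative to an
oracle and on $\X^{\mathbb{Z}}$, which is computably homeomorphic to
the Cantor space.

\begin{Proposition}[effective Birkhoff ergodic theorem
  \cite{Bienvenu12}, see also \cite{Franklin12}]
  \label{theoBirkhoff}
  Let $P$ be stationary, ergodic, and $s$-computable, and let
  $G:\X^{\mathbb{Z}}\to[0,1]$ be $s$-left-c.e. Then
  $\frac{1}{n}\sum_{i=1}^n G(T^ix)\to\mean G$ for each
  $1$-$(s,P)$-random point $x$.
\end{Proposition}

Next comes the bounded case of Breiman's ergodic theorem
\cite{Breiman57}. The general case was effectivized in \cite{DS} by
the same use of suprema.

\begin{Proposition}[bounded Breiman theorem]
  \label{theoBreiman}
  Let $P$ be stationary, ergodic, and $s$-computable. Let
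  $\gamma:W\to\mathbb{R}$ be bounded and $s$-computable, and suppose
  that $\gamma(X_{1-k}^0)$ converges $P$-almost surely. Then for each
  $1$-$(s,P)$-random point $x$,
  \begin{align}
    \lim_{n\to\infty}\frac{1}{n}\sum_{i=1}^n\gamma(x_1^i)
    =\lim_{k\to\infty}\mean\gamma(X_1^k).
  \end{align}
\end{Proposition}
\begin{proof}
  After rescaling, $0\le\gamma\le 1$. The random variable
  \begin{align}
    G_k:=\sup\{\gamma(X_{1-m}^0): m\ge k,\ X_{1-m}^0\in W\},
    \qquad \sup\emptyset:=0,
  \end{align}
  is $s$-left-c.e., and $\gamma(x_1^i)\le G_k(T^ix)$ for $i\ge k$. By
  Proposition \ref{theoBirkhoff}, the upper limit of the averages is
  at most $\mean G_k$. By bounded convergence and stationarity,
  $\mean G_k$ and $\mean\gamma(X_1^k)$ have the same limit. For the
  lower limit, replace $\gamma$ with $1-\gamma$.
\end{proof}

The last tool, which goes back to Barron \cite{Barron85}, says that no
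code is much shorter on a random point than the one given by $P$.

\begin{Proposition}[Barron lemma]
  \label{theoBarron}
  Let $P$ and $Q:W\to[0,\infty)$ be $s$-computable, with
  $\sum_{w\in W\cap\X^n}Q(w)\le 1$ for all $n$. For each
  $1$-$(s,P)$-random point $x$ there is a constant $C$ such that
  $Q(x_1^n)\le Cn^2P(x_1^n)$ for all $n\ge 1$.
\end{Proposition}
\begin{proof}
  Let $U_m$ be the union of the cylinders $(X_1^n=w)$ such that
  $n\ge 1$, $w\in W\cap\X^n$, and $Q(w)>2^{m+1}n^2P(w)$. These events
  are uniformly $s$-c.e.\ and
  $P(U_m)\le 2^{-m-1}\sum_{n\ge 1}n^{-2}\le 2^{-m}$. Hence
  $x\notin U_m$ for some $m$.
\end{proof}

\section{Main results}
\label{secMain}

We now introduce the three notions of universality and show that the
one concerning codes implies the others.

\subsection{Universal coding and prediction}
\label{secCoding}

A predictor is a function $f:\X^*\to\X$. The predictor $f_R$ induced
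by a measure $R$ maps $w$ to the first symbol $a$ that maximizes
$R(a|w)$. Consider the following properties of a point $x$:
\begin{align}
  \label{Code}
  \lim_{n\to\infty}\frac{1}{n}\left[-\ln R(x_1^n)\right]&=h_P,
  \\
  \label{Forward}
  \lim_{n\to\infty}\frac{1}{n}\sum_{i=0}^{n-1}\sum_{a\in\X}
  \abs{P(a|x_1^i)-R(a|x_1^i)}&=0,
  \\
  \label{Guess}
  \lim_{n\to\infty}\frac{1}{n}\sum_{i=0}^{n-1}
  \ind{x_{i+1}\neq f(x_1^i)}&=u_P.
\end{align}

\begin{Definition}[universality \cite{DS}]
  A computable measure $R$ is called $1$-universal if (\ref{Code})
  holds for all stationary ergodic $P$ and all $1$-$P$-random $x$.
  With (\ref{Forward}) in place of (\ref{Code}), it is called a
  $1$-universal forward estimator. A computable predictor $f$ is
  called $1$-universal if (\ref{Guess}) holds for all such $P$ and
  $x$. Almost sure universality is defined likewise, with no
  computability required and with $P$-almost all $x$ in place of the
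  random ones.
\end{Definition}

To compare a universal measure with the source, we need one half of
the effective SMB theorem of Hochman \cite{Hochman09} and Hoyrup
\cite{Hoyrup12}. This half can be obtained from bounded functions
alone.

\begin{Proposition}[entropy bound]
  \label{theoEntropy}
  Let $P$ be stationary, ergodic, and $s$-computable. For each
  $1$-$(s,P)$-random point $x$,
  \begin{align}
    \limsup_{n\to\infty}\frac{1}{n}\ln P(x_1^n)\le -h_P.
  \end{align}
\end{Proposition}
\begin{proof}
  For a rational $\delta>0$, put $\gamma(wa):=\ln[P(a|w)+\delta]$ and
  $\gamma(\lambda):=0$. Then
  $\ln P(x_1^n)\le\sum_{i=1}^n\gamma(x_1^i)$. Since
  $p\ln(p+\delta)\le p\ln p+\delta$ for $p>0$, we also have
  \begin{align}
    \mean\gamma(X_1^{k+1})\le\mean\ln P(X_{k+1}|X_1^k)+D\delta.
  \end{align}
  Proposition \ref{theoBreiman} (bounded Breiman theorem) applies by
  (\ref{Levy}), so the upper limit is at most $-h_P+D\delta$. Let
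  $\delta\to 0$.
\end{proof}

\subsection{Calibration}
\label{secCalibration}

Here is the key step. A measure that compresses a random point as well
as the source does has no bias that a computable test could detect.
Stationarity plays no role in it.

\begin{Theorem}[effective calibration]
  \label{theoCalibration}
  Let $P$ and $S$ be $s$-computable measures with $S$ positive on $W$.
  Let $x$ be a $1$-$(s,P)$-random point such that
  \begin{align}
    \label{Redundancy}
    \limsup_{n\to\infty}\frac{1}{n}\ln\frac{P(x_1^n)}{S(x_1^n)}\le 0.
  \end{align}
  Then for each $a\in\X$ and each $s$-computable $g:W\to[-1,1]$,
  \begin{align}
    \label{Calibration}
    \lim_{n\to\infty}\frac{1}{n}\sum_{i=0}^{n-1}
    g(x_1^i)\left[\ind{x_{i+1}=a}-S(a|x_1^i)\right]=0.
  \end{align}
\end{Theorem}
\begin{proof}
  For $w\in W$ and $b\in\X$, let $z(w,b):=g(w)[\ind{b=a}-S(a|w)]$.
  Then $\abs{z}\le 1$ and $\sum_b S(b|w)z(w,b)=0$. Hence for a
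  rational $t\in(0,1/2]$, the numbers $S(b|w)[1+tz(w,b)]$ form a
  probability distribution in $b$. Therefore the function given by
  \begin{align}
    Q(\lambda):=1,\qquad
    Q(wb):=Q(w)\,S(b|w)\,[1+tz(w,b)]\quad\text{for } wb\in W
  \end{align}
  satisfies the assumptions of Proposition \ref{theoBarron} (Barron
  lemma). Write $z_i:=z(x_1^i,x_{i+1})$. As $y-y^2\le\ln(1+y)$ for
  $\abs{y}\le 1/2$, we get
  \begin{align}
    t\sum_{i=0}^{n-1}z_i-nt^2
    \le\sum_{i=0}^{n-1}\ln(1+tz_i)
    =\ln\frac{Q(x_1^n)}{S(x_1^n)}
    \le\ln\frac{P(x_1^n)}{S(x_1^n)}+\ln(Cn^2).
  \end{align}
  By (\ref{Redundancy}), it follows that
  $\limsup_n\frac{1}{n}\sum_{i=0}^{n-1}z_i\le t$. Let $t\to 0$, and
  repeat the argument with $-g$ in place of $g$.
\end{proof}

\subsection{Predictors induced by universal measures}
\label{secInduced}

It remains to choose the tests $g$. The following statement is the
main theorem of \cite{DS} with hypothesis (\ref{Condition}) deleted.

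\begin{Theorem}[effective induced prediction]
  \label{theoMain}
  Every $1$-universal measure $R$ is a $1$-universal forward
  estimator. If the predictor $f_R$ is computable then it is
  $1$-universal.
\end{Theorem}
\begin{proof}
  Note that $R(w)>0$ for every string $w$. Otherwise (\ref{Code})
  would fail on a whole cylinder, which has positive measure under the
  uniform i.i.d.\ source.

  Let $P$ be stationary ergodic, let $s$ represent $P$, and let $x$ be
  $1$-$(s,P)$-random. Write $p_i(a):=P(a|x_1^i)$ and
  $r_i(a):=R(a|x_1^i)$. Condition (\ref{Redundancy}) is trivial for
  $S=P$, and for $S=R$ it follows from (\ref{Code}) and Proposition
  \ref{theoEntropy} (entropy bound). Thus (\ref{Calibration}) holds
  for both measures.

  First take $g(w):=P(a|w)-R(a|w)$. Subtracting (\ref{Calibration})
  for $S=P$ from (\ref{Calibration}) for $S=R$ cancels the indicators
  and leaves
  \begin{align}
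    \lim_{n\to\infty}\frac{1}{n}\sum_{i=0}^{n-1}
    \left[p_i(a)-r_i(a)\right]^2=0.
  \end{align}
  The Cauchy-Schwarz inequality and summation over $a$ give
  (\ref{Forward}).

  Next, if $f_R$ is computable, take $g(w):=\ind{f_R(w)=a}$ and $S=R$.
  Summing (\ref{Calibration}) over $a$, we obtain
  \begin{align}
    \label{Hits}
    \lim_{n\to\infty}\frac{1}{n}\sum_{i=0}^{n-1}
    \left[\ind{x_{i+1}=f_R(x_1^i)}-\max_a r_i(a)\right]=0.
  \end{align}
  Since
  $\abs{\max_a r_i(a)-\max_a p_i(a)}\le\sum_a\abs{r_i(a)-p_i(a)}$,
  relation (\ref{Forward}) allows us to replace $r_i$ with $p_i$ in
  (\ref{Hits}). Finally, the averages of $\max_a p_i(a)$ tend to
  $1-u_P$ by (\ref{Levy}) and Proposition \ref{theoBreiman} (bounded
  Breiman theorem) with $\gamma(w):=\max_a P(a|w)$. This is
  (\ref{Guess}) for $f=f_R$.
\end{proof}

The same proof gives two variants. First, every almost surely
universal measure $R$, computable or not, is an almost surely
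universal forward estimator and induces an almost surely universal
predictor. Indeed, given $P$, let $s$ be any oracle that computes $P$,
$R$, and $f_R$. The argument applies to each $1$-$(s,P)$-random point
that satisfies (\ref{Code}), hence to $P$-almost all points.

Second, the computability of $f_R$, which the definition of a
$1$-universal predictor demands, is only a matter of deciding ties.
For any $1$-universal $R$ there is a computable predictor $f$ with
$R(f(w)|w)\ge\max_a R(a|w)-2^{-|w|}$. Relation (\ref{Hits}) holds for
$f$ too, so $f$ is $1$-universal.

\subsection{PPM measure}
\label{secPPM}

To recover the concrete result of \cite{DS} as well, we check that
Theorem \ref{theoMain} applies to their version of the PPM measure
\cite{ClearyWitten84,Ryabko88}.

\begin{Definition}[PPM measure]
  Let $N(v|w)$ count the possibly overlapping occurrences of $v$ in
  $w$, with $N(\lambda|w):=|w|+1$. For $k\ge 0$, put
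  $\PPM_k(x_1^n):=D^{-n}$ if $n\le k+1$, and otherwise
  \begin{align}
    \label{PPMk}
    \PPM_k(x_1^n):=D^{-k-1}\prod_{i=k+2}^n
    \frac{N(x_{i-k}^i|x_1^{i-1})+1}{N(x_{i-k}^{i-1}|x_1^{i-2})+D}.
  \end{align}
  The PPM measure is the mixture
  \begin{align}
    \label{PPM}
    \PPM(x_1^n):=\sum_{k=0}^\infty\frac{\PPM_k(x_1^n)}{(k+1)(k+2)}.
  \end{align}
\end{Definition}

No estimate of the conditional probabilities of this mixture is needed
any more. The standard counting bound for Laplace's rule is enough.

\begin{Theorem}[effective PPM universality \cite{DS}]
  \label{theoPPM}
  The measure $\PPM$ and the predictor $f_{\PPM}$ are $1$-universal.
\end{Theorem}
\begin{proof}
  The terms of (\ref{PPM}) with $k\ge n$ add up to $D^{-n}/(n+1)$.
  Thus the values of $\PPM$ are rational and can be computed exactly,
  which makes $f_{\PPM}$ computable. By Theorem \ref{theoMain}, it
  suffices to verify (\ref{Code}).

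  Let $P$ be stationary ergodic and let $x$ be $1$-$P$-random.
  Propositions \ref{theoBarron} and \ref{theoEntropy} show that every
  computable measure $R$ satisfies
  \begin{align}
    \label{Converse}
    \liminf_{n\to\infty}\frac{1}{n}\left[-\ln R(x_1^n)\right]\ge h_P.
  \end{align}
  For the upper limit, fix $k$ and let $n>k$. For $v\in\X^k$ and
  $a\in\X$, write $n_{va}:=N(va|x_1^n)$ and $n_v:=\sum_a n_{va}$. By
  stationarity, $n_{va}=0$ unless $va\in W$. Grouping the factors of
  (\ref{PPMk}) by the context $v$ gives
  \begin{align}
    \PPM_k(x_1^n)
    &=D^{-k}\prod_{v\in\X^k}
      \binom{n_v+D-1}{D-1}^{-1}\frac{\prod_a n_{va}!}{n_v!}
      \nonumber\\
    &\ge D^{-k}(n+1)^{-D^{k+1}}
      \prod_{va\in W\cap\X^{k+1}}P(a|v)^{n_{va}},
  \end{align}
  because each binomial coefficient is at most $(n+1)^D$ and a
  multinomial probability is at most $1$. Proposition
  \ref{theoBirkhoff}, applied to indicators of cylinders, gives
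  $n_{va}/n\to P(va)$. Keeping only the $k$-th term of (\ref{PPM}), we
  conclude that
  \begin{align}
    \limsup_{n\to\infty}\frac{1}{n}\left[-\ln\PPM(x_1^n)\right]
    \le\mean\left[-\ln P(X_{k+1}|X_1^k)\right].
  \end{align}
  The right-hand side tends to $h_P$ as $k\to\infty$.
\end{proof}

Let us finally see that Theorem \ref{theoMain} covers measures which
condition (\ref{Condition}) excludes. Put $R(a|w):=\PPM(a|w)$ unless
$|w|=4^j$ for some $j\ge 1$. In that case, put $R(a|w):=D^{-2^j}$ for
$a\neq a_1$ and give the remaining mass, which is at least as large,
to $a_1$. Then $R(x_1^n)\ge D^{-2\sqrt{n}}\PPM(x_1^n)$, so $R$ is
$1$-universal by Theorem \ref{theoPPM} and (\ref{Converse}). Its
conditional probabilities are exactly computable rationals, so $f_R$
is $1$-universal too. Yet $-\ln R(a_2|x_1^n)=\sqrt{n}\ln D$ whenever
$n=4^j$, which violates (\ref{Condition}). Hence this condition is not
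necessary, which answers the question raised in \cite{DS}.

\begin{thebibliography}{99}

\bibitem{Algoet94}
P.~Algoet. The strong law of large numbers for sequential decisions
under uncertainty. \emph{IEEE Trans. Inform. Theory}, 40:609--633,
1994.

\bibitem{Barron85}
A.~R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis,
Stanford University, 1985.

\bibitem{Bienvenu12}
L.~Bienvenu, A.~Day, M.~Hoyrup, I.~Mezhirov, and A.~Shen. A
constructive version of Birkhoff's ergodic theorem for Martin-L\"of
random points. \emph{Inform. and Comput.}, 210:21--30, 2012. See
Theorem~9 in arXiv:1007.5249.

\bibitem{Blasiok23}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does
optimizing a proper loss yield calibration? arXiv:2305.18764, 2023.

\bibitem{Braverman20}
M.~Braverman, X.~Chen, S.~Kakade, K.~Narasimhan, C.~Zhang, and
Y.~Zhang. Calibration, entropy rates, and memory in language models.
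In \emph{Proc. ICML}, 2020.

\bibitem{Breiman57}
L.~Breiman. The individual ergodic theorem of information theory.
\emph{Ann. Math. Statist.}, 28:809--811, 1957.

\bibitem{ClearyWitten84}
J.~G. Cleary and I.~H. Witten. Data compression using adaptive coding
and partial string matching. \emph{IEEE Trans. Commun.}, 32:396--402,
1984.

\bibitem{Dawid85}
A.~P. Dawid. Calibration-based empirical probability. \emph{Ann.
Statist.}, 13:1251--1274, 1985.

\bibitem{DS}
{\L}.~D\k{e}bowski and T.~Steifer. Universal coding and prediction on
ergodic Martin-L\"of random points. arXiv:2005.03627, 2020. Journal
version: Universal coding and prediction on ergodic random points.
\emph{Bull. Symb. Log.}, 28:387--412, 2022.

\bibitem{Franklin12}
J.~N.~Y. Franklin, N.~Greenberg, J.~S. Miller, and K.~M. Ng.
Martin-L\"of random points satisfy Birkhoff's ergodic theorem for
effectively closed sets. \emph{Proc. Amer. Math. Soc.},
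140:3623--3628, 2012.

\bibitem{Hochman09}
M.~Hochman. Upcrossing inequalities for stationary sequences and
applications. \emph{Ann. Probab.}, 37:2135--2149, 2009.

\bibitem{Hoyrup12}
M.~Hoyrup. The dimension of ergodic random sequences. In \emph{Proc.
STACS}, 2012. arXiv:1107.1149.

\bibitem{LehrerSmorodinsky96}
E.~Lehrer and R.~Smorodinsky. Compatible measures and merging.
\emph{Math. Oper. Res.}, 21:697--706, 1996.

\bibitem{Leshem26}
A.~Leshem. Universal individual-sequence prediction with a
primitive-recursive superpredictor. arXiv:2607.25712, 2026.

\bibitem{ReimannSlaman15}
J.~Reimann and T.~A. Slaman. Measures and their random reals.
\emph{Trans. Amer. Math. Soc.}, 367:5081--5097, 2015.

\bibitem{Ryabko88}
B.~Ryabko. Prediction of random sequences and universal coding.
\emph{Probl. Inf. Transm.}, 24(2):87--96, 1988.

\bibitem{Ryabko09}
B.~Ryabko. Compression-based methods for nonparametric prediction and
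estimation of some characteristics of time series. \emph{IEEE Trans.
Inform. Theory}, 55:4309--4315, 2009.

\bibitem{ShaferVovk01}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a
Game!} Wiley, 2001.

\bibitem{Vovk87}
V.~Vovk. On a randomness criterion. \emph{Soviet Math. Dokl.},
35:656--660, 1987.

\bibitem{Vovk09}
V.~Vovk. Merging of opinions in game-theoretic probability.
\emph{Ann. Inst. Statist. Math.}, 61:969--993, 2009. arXiv:0705.0372.

\end{thebibliography}

\end{document}
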